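# Which Complete Classes Are Mitotic in Inductive Inference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan proved that every class which is complete for explanatory learning, under weak or strong reducibility, can be split by a classifier into two complete classes. This paper strengthens their theorem and determines its exact range in the hierarchy from explanatory through vacillatory to behaviourally correct learning. At every level, a strongly complete class splits into infinitely many strongly complete classes. At the explanatory and the behaviourally correct level, a weakly complete class splits into infinitely many weakly complete classes. In these results the classifier converges on all sets of natural numbers except one. At every level in between, however, some weakly complete class cannot be split even into two weakly complete classes. Finally, there is a strongly mitotic indexed family which is not weakly autoreducible; this answers a question of Jain and Stephan.

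## 1 Introduction

A complete problem contains a copy of every problem of its kind, and so it usually contains many disjoint copies of itself. It is much less clear whether an algorithm can cut the whole problem into parts which each keep such a copy. Problems which admit such a cut are called mitotic. Ladner [9] showed that a Turing-complete recursively enumerable (r.e.) set need not be mitotic, while Glaßer, Pavan, Selman and Zhang [5] showed that all NP-complete sets are mitotic.

Jain and Stephan [8] studied this question for learning from positive data [6]. Here problems are compared by the reducibilities of intrinsic complexity, introduced for functions by Freivalds, Kinber and Smith [4] and for languages by Jain and Sharma [7]. The following terminology is needed.

- A *language* is an r.e. subset of $\mathbb N$ and a *class* is a set of languages. $W_0,W_1,\ldots$ is an acceptable numbering of the languages, $W_{e,s}$ is the finite part of $W_e$ enumerated in $s$ steps, and $K$ is the halting problem. Finite objects are identified with their codes.
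- A *text* for $L$ is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$ whose set of numbers, $\mathrm{content}(T)$, is $L$. Its prefix of length $n$ is $T[n]$. The prefix relation is written $\sqsubseteq$.
- *Learners* and *classifiers* are recursive functions from finite sequences to $\mathbb N$.
- A learner *behaviourally correctly* (BC) learns a class if, on every text for a member $L$, almost all its hypotheses are indices of $L$. *Vacillatory* learning, $\mathrm{Fex}_b$, requires in addition that on each such text almost all hypotheses come from a set of at most $b$ indices [3]; "at most $*$" means finitely many. *Explanatory* learning, Ex, is $\mathrm{Fex}_1$. The *criteria* of this paper are
$$\mathrm{Ex}=\mathrm{Fex}_1,\ \mathrm{Fex}_2,\ \mathrm{Fex}_3,\ \ldots,\ \mathrm{Fex}_*,\ \mathrm{BC}.$$
- A class *has tell-tales* if each member $L$ has a finite subset $D$ such that no member $L'$ satisfies $D\subseteq L'\subsetneq L$. Every BC-learnable class has tell-tales [1, 2].
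- $\mathcal H\le_{weak}\mathcal L$ if there are general recursive operators $\Theta,\Psi$ with the following properties. For every text $T$ for a member of $\mathcal H$, $\Theta(T)$ is a text for a member of $\mathcal L$, called the *image* of $T$. Furthermore, $\Psi$ turns every sequence converging to an index of this image into a sequence converging to an index of $\mathrm{content}(T)$. If the image depends only on $\mathrm{content}(T)$, then $\mathcal H\le_{strong}\mathcal L$.
- A class is weakly (strongly) *hard* for a criterion if every class learnable under the criterion is weakly (strongly) reducible to it. It is *complete* if it is also learnable under the criterion.

**Definition 1.** A *splitting* of $\mathcal L$ is a partition into two infinite classes $\mathcal L_0,\mathcal L_1$ such that some classifier converges to $n$ on all texts for members of $\mathcal L_n$. An *$\omega$-splitting* is such a partition into infinitely many infinite classes $\mathcal L_0,\mathcal L_1,\ldots$. The class $\mathcal L$ is weakly (strongly) *mitotic* if it has a splitting whose parts are weakly (strongly) equivalent to $\mathcal L$.

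A classifier is *almost total* if there is a set $X$ such that, for every $L\subseteq\mathbb N$ with $L\ne X$, it converges on all texts for $L$ to a value depending only on $L$.

The main results of Jain and Stephan [8, Theorems 3 and 7] say that strongly complete classes for Ex are strongly mitotic and weakly complete classes for Ex are weakly mitotic. They note that the first result carries over to BC. Their proof of the second depends on the final index of an explanatory learner, and they do not treat weak completeness for other criteria. The next theorem strengthens both results and settles all other cases in the hierarchy.

**Theorem 2.**

(a) *For every criterion, every strongly complete class has an $\omega$-splitting into strongly complete classes.*

(b) *For Ex and for BC, every weakly complete class has an $\omega$-splitting into weakly complete classes.*

(c) *For every $b\in\{2,3,\ldots,*\}$, some weakly complete class for $\mathrm{Fex}_b$ is not weakly mitotic.*

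*In (a) and (b) the classifier can be taken almost total.*

Section 2 proves (a) and the explanatory case of (b). In that case learnability can be replaced by the existence of tell-tales, and the one exceptional set cannot be avoided. Section 3 treats BC and Section 4 proves (c). Jain and Stephan left open whether mitotic classes are autoreducible [8, Section 6]; Section 5 gives a negative answer for both reducibilities.

**Remark 3.** By delaying computations, one obtains effective lists of classifiers and text operators which contain an equivalent of every classifier and every text operator [8, Remark 2]. A text operator $\Theta$ is regarded as a total recursive, prefix-preserving map on finite sequences. In set-theoretic expressions, $\Theta(\sigma)$ stands for its content.

Under a reduction, texts for different members have different images. A strong reduction also preserves inclusions: if $H\subseteq H'$, every prefix of a text for $H$ extends to a text for $H'$.

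Classifiers will often be described by procedures with oracles $K$ and $L$. On input $T[s]$, the classifier runs the procedure for $s$ steps with oracles $K_s$ and $\mathrm{content}(T[s])$. If the procedure halts for $L$, the classifier converges to its answer on every text for $L$.

## 2 Complete Classes

The positive results use classes in which any finite amount of data can be made irrelevant. Let
$$H^{(n)}=\{\langle m,x\rangle: m<n,\ x\in\mathbb N\}\cup\{\langle n,0\rangle\}\cup\{\langle n,x+1\rangle:x\in H\}$$
and $\mathcal R(\mathcal H)=\{H^{(n)}:H\in\mathcal H,\ n\in\mathbb N\}$. If $\mathcal H$ is learnable under a criterion, so is $\mathcal R(\mathcal H)$: one finds $n$ in the limit as the largest first component, runs the given learner on the decoded data and translates its hypotheses.

Thus the next theorem implies Theorem 2(a). The idea of separating copies by stacking them under inclusion is from [8, Theorem 3].

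**Theorem 4.** *Let $\mathcal L$ be a nonempty class with tell-tales such that $\mathcal R(\mathcal L)\le_{strong}\mathcal L$. Then an almost total classifier gives an $\omega$-splitting of $\mathcal L$ into classes strongly equivalent to $\mathcal L$.*

**Proof.** Let $\Theta$ be the reduction, viewed as a map on languages. Fix $H_0\in\mathcal L$ and put $Y_n=\Theta(H_0^{(n)})$. These sets are uniformly r.e. and strictly increasing. Their union $X$ is not in $\mathcal L$, since each of its finite subsets lies in some $Y_n$. Using $K$, compute $y_n\in Y_{3n+3}-Y_{3n+2}$.

Given $L\ne X$, search for an $x$ on which $L$ and $X$ differ. If $x\notin X$, answer $0$. Otherwise find $m$ with $x\in Y_{3m}$ and answer the least $n<m$ with $y_n\notin L$, or $0$ if there is none. This procedure halts for every $L\neq X$.

If $L=\Theta(H^{(3n+1)})$ with $H\in\mathcal L$, then $Y_{3n}\subseteq L\subseteq Y_{3n+2}$. Hence $m>n$ and the answer is $n$. So $H\mapsto\Theta(H^{(3n+1)})$ strongly reduces $\mathcal L$ to the $n$-th part. Each part reduces to $\mathcal L$ by the identity. □

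Weak reductions need not preserve inclusions. The following dichotomy takes the place of this property.

**Proposition 5.** *Let $\mathcal L$ have tell-tales, let $\mathcal H\neq\emptyset$ and let $\mathcal R(\mathcal H)\le_{weak}\mathcal L$. Then one of the following holds.*

(A) *An almost total classifier partitions $\mathcal L$ into classes $\mathcal L_0,\mathcal L_1,\ldots$ with $\mathcal H\le_{weak}\mathcal L_n$ for all $n$.*

(B) *There are an r.e. set $X\notin\mathcal L$ with a recursive one-one enumeration $x_0,x_1,\ldots$ and a recursive sequence of weak reductions $(\Theta_m,\Psi_m)$ from $\mathcal H$ to pairwise disjoint subclasses of $\mathcal L$, such that every image $L$ under $\Theta_m$ satisfies $X_m\subseteq L\subsetneq X$, where $X_m=\{x_i:i<m\}$.*

**Proof.** Let $\Theta$ be the text operator of the given reduction. Take any finite sequence $\sigma$ and any $n$ exceeding all first components in $\sigma$. Turn a text for $H\in\mathcal H$ into one for $H^{(n)}$, put $\sigma$ in front and apply $\Theta$. This gives a weak reduction from $\mathcal H$ to $\mathcal L$, whose images will be called a *copy above $\sigma$*.

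Say that $\tau$ *includes* $x$ if $x\in\Theta(\tau)$, that $\tau$ *excludes* $x$ if no extension of $\tau$ includes $x$, and that $\tau$ *settles* $x$ if it does one of the two. These relations are $K$-recursive. Say that $\sigma$ *forks* if some number is included by one extension of $\sigma$ and excluded by another.

*Case 1: every sequence forks.* Using $K$, build $\sigma_0\sqsubseteq\sigma_1\sqsubseteq\cdots$, beginning with the empty sequence. Given $\sigma_n$, find a number $y_n$ and two extensions which settle it in opposite ways. Let $\tau_n$ be the one which agrees with $W_n$ about $y_n$. Extend the other one to a sequence $\sigma_{n+1}$ which also settles $n$.

The set $X=\bigcup_n\Theta(\sigma_n)$ is $K$-recursive. It differs from every $W_n$, so $X\notin\mathcal L$. Given $L\ne X$, find an $x$ on which $L$ and $X$ differ. Answer the least $n\le x$ such that they differ on $y_n$, or $0$ if there is none. A language in a copy above $\tau_n$ agrees with $X$ on $0,\ldots,n-1$ and on $y_0,\ldots,y_{n-1}$, and differs from $X$ on $y_n$. So it receives the answer $n$, and (A) holds.

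*Case 2: some $\sigma$ does not fork.* Let $X$ be the r.e. set of all numbers included by some extension of $\sigma$. It is infinite, as infinitely many members of $\mathcal L$ are subsets of it. No extension of $\sigma$ excludes an element of $X$. Hence one can effectively find $\sigma_m\sqsupseteq\sigma$ with $X_m\subseteq\Theta(\sigma_m)$.

Form copies above the $\sigma_m$ using strictly increasing values of $n$. These copies are pairwise disjoint, and the members of the $m$-th copy lie between $X_m$ and $X$. If $X$ were in $\mathcal L$, some $X_m$ would contain its tell-tale, and the copies $m$ and $m+1$ would both be $\{X\}$. Thus $X\notin\mathcal L$ and (B) holds. □

Jain and Sharma [7] showed that $\mathcal I=\{\{0,1,\ldots,n\}:n\in\mathbb N\}$ is weakly complete for Ex. The last part of the next proof follows their method of coding hypotheses into ever larger sets.

**Theorem 6.** *Let $\mathcal L$ have tell-tales and be weakly hard for Ex. Then an almost total classifier gives an $\omega$-splitting of $\mathcal L$ into classes which are weakly hard for Ex.*

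**Proof.** Apply Proposition 5 with $\mathcal H=\mathcal I$. Only (B) needs attention. Let $A_m$ be the image of the text $0^\infty$ under $\Theta_m$. The $A_m$ are uniformly r.e., pairwise distinct members of $\mathcal L$, and $X_m\subseteq A_m\subsetneq X$.

Given $L\ne X$, find an $x$ on which $L$ and $X$ differ. If $x\notin X$, return $0$. If $x=x_i$, use $K$ to find a finite set on which $A_0,\ldots,A_i$ are pairwise different. Return the $m\le i$ for which $A_m$ agrees with $L$ on this set, or $0$ if there is none. This procedure halts for all $L\ne X$. It returns $m$ on $A_m$, because $x_i\notin A_m$ implies $m\le i$. The classifier decodes the returned number as a triple $\langle n,e,t\rangle$ and answers $n$.

Fix $n$ and an explanatory learner $M$ for some class. The reduction to the $n$-th part watches $M$ on the input text. At the start, and whenever $M$ changes its hypothesis, it chooses $m=\langle n,e,t\rangle$, where $e$ is the current hypothesis and $t$ is so large that $X_m$ contains the output produced so far. This is possible since all output lies in $X$. It then enumerates $A_m$ until the next change.

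The image is $A_m$ for the last $m$ chosen. From a sequence converging to an index of $A_m$, the above procedure recovers $m$ in the limit, and with it the final hypothesis $e$ of $M$. □

**Example 7.** *No classifier which converges on all texts gives a splitting of $\mathcal I$. The weakly hard class $\mathcal I\cup\{\mathbb N\}$ has no splitting at all.*

**Proof.** A classifier which converges on all texts for $\mathbb N$ is constant on the extensions of some finite sequence; otherwise one could build a text for $\mathbb N$ on which it diverges. Almost all members of $\mathcal I$ have a text extending this sequence, and so they lie in the same part. □

Thus neither the exceptional set nor the tell-tale hypothesis can be omitted from Theorem 6.

## 3 Behaviourally Correct Learning

A behaviourally correct learner supplies no final index which could be coded into a single language $A_m$. Instead, a whole complete class will be placed among the languages with the same first missing element of $X$. The next proposition adapts the construction in [8, Theorem 17] to classifiers whose limit is an arbitrary number and may depend on the text.

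**Proposition 8.** *For every nonempty BC-learnable class $\mathcal H$ there is a BC-learnable class $\mathcal S$ with the following property. Let $F$ be a classifier which converges on every text for a member of $\mathcal S$. From an index of $F$ one can compute, relative to $K$, a number $a$ such that some weak reduction from $\mathcal H$ to $\mathcal S$ produces only texts on which $F$ converges to $a$.*

**Proof.** Let $\varphi_e$ be the $e$-th partial recursive function. Let $\tau_{e,0}$ be the one-element sequence $\langle e,0\rangle$. Given $\tau_{e,y}$, search for an extension $\rho$ with content in $\{e\}\times\mathbb N$ such that $\varphi_e(\rho)$ and $\varphi_e(\tau_{e,y})$ are defined and different. If one is found, let $\tau_{e,y+1}=\rho\,\langle e,y+1\rangle$. Let $n(e,y)$ be least with $\mathrm{content}(\tau_{e,y})\subseteq\{e\}\times\emptyset^{(n(e,y))}$.

If all $\tau_{e,y}$ are defined, put $\{e\}\times\mathbb N$ into $\mathcal S$. If $\tau_{e,y}$ is the last one defined, put $\{e\}\times H^{(n(e,y))}$ into $\mathcal S$ for all $H\in\mathcal H$.

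A learner for $\mathcal S$ reads $e$ from $T[s]$ and determines the last $\tau_{e,y}$ found within $s$ steps. It decodes the data as if they came from a set $\{e\}\times H^{(n(e,y))}$ and obtains a hypothesis $d$ for $H$ from a BC-learner for $\mathcal H$. Its conjecture enumerates $\{e\}\times W_d^{(n(e,y))}$, and also all of $\{e\}\times\mathbb N$ if $\tau_{e,y+1}$ is ever defined. In both cases almost all conjectures are correct.

Now let $F=\varphi_e$ be as in the statement. If all $\tau_{e,y}$ were defined, their union would be a text for a member of $\mathcal S$ on which $F$ diverges. So there is a last $\tau_{e,y}$, and $K$ finds it. Put $a=F(\tau_{e,y})$. The reduction maps a text for $H$ to $\tau_{e,y}$ followed by a text for $\{e\}\times H^{(n(e,y))}$. □

**Theorem 9.** *If $\mathcal L$ is weakly complete for BC, then an almost total classifier gives an $\omega$-splitting of $\mathcal L$ into classes which are weakly complete for BC.*

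**Proof.** Let $\mathcal S$ be obtained from $\mathcal L$ by Proposition 8. A constant classifier shows that $\mathcal L\le_{weak}\mathcal S$. Since $\mathcal R(\mathcal S)$ is BC-learnable, Proposition 5 applies with $\mathcal H=\mathcal S$. If (A) holds, the proof is finished.

Assume (B). Let $F_m(\sigma)$ be the least $i$ with $x_i\notin\Theta_m(\sigma)$. All images under $\Theta_m$ are proper subsets of $X$ containing $X_m$. So on each text for a member of $\mathcal S$, $F_m$ converges to a number which is at least $m$. Apply Proposition 8 to $F_m$ and compose the resulting reduction with $\Theta_m$. This gives a $K$-recursive function $a$ with $a(m)\ge m$ and
$$\mathcal L\le_{weak}\{L\in\mathcal L: X_{a(m)}\subseteq L\subseteq X-\{x_{a(m)}\}\}.$$

Let $i_0=a(0)$ and $i_{n+1}=a(i_n+1)$. This sequence is $K$-recursive and strictly increasing. Given $L\ne X$, find an $x$ on which $L$ and $X$ differ. If $x\notin X$, answer $0$. Otherwise find the least $i$ with $x_i\notin L$. Answer $n$ if $i=i_n$, and $0$ if $i$ is not in the sequence. Each part contains one of the displayed classes and is therefore weakly complete. □

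## 4 Vacillatory Learning

**Theorem 10.** *Let $b\in\{2,3,\ldots,*\}$. There are a weakly complete class $\mathcal L$ for $\mathrm{Fex}_b$ and a $\mathrm{Fex}_2$-learnable class $\mathcal P$ such that no splitting $\mathcal L_0,\mathcal L_1$ of $\mathcal L$ satisfies both $\mathcal P\le_{weak}\mathcal L_0$ and $\mathcal P\le_{weak}\mathcal L_1$. In particular, $\mathcal L$ is not weakly mitotic.*

**Proof.** The proof is a priority argument on a tree; see [10] for this method. The idea is as follows. The languages are kept in small groups, called nodes. When a supposed reduction to one half settles at a node, one of the languages it uses is removed. To preserve completeness, a replacement node is offered as a room of a hotel. If the reductions to the two halves keep accepting such offers, the rooms of one hotel merge into a language on which the classifier diverges. If one reduction keeps escaping elsewhere, it produces a set outside $\mathcal L$.

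**Nodes and hotels.** The elements of the languages in $\mathcal L$ are quadruples $(z,u,j,t)$, and $z$ is called the *site* of the quadruple. The construction creates nodes and hotels. Each is named by a *fresh* number: one larger than the current stage and all numbers which have appeared so far, including the coordinates of quadruples in the current views defined below.

A node $u$ is either *ordinary*, with $\mathrm{site}(u)=u$, or a *room* of a hotel $z$, with $\mathrm{site}(u)=z$. On creation it receives a nonempty set $S_u$ of at most $b$ indices, a finite *base* $B_u$ and a finite set of *marks*. Marks are strategies, and the strategies are linearly ordered by priority. Put
$$Q_u=\{(\mathrm{site}(u),u,j,t):j\in S_u,\ t\in\mathbb N\},$$
$$N_u(H)=B_u\cup\{(\mathrm{site}(u),u,j,t)\in Q_u:W_{j,t}\subseteq H\}.$$
Let $Q_u[s]$ be the part of $Q_u$ with $t\le s$. The *languages of $u$* are the sets $N_u(W_i)$ with $i\in S_u$. Each contains infinitely many elements of $Q_u$.

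A hotel $z$ keeps a finite sequence $\rho_z$, initially empty, and a bit $c_z$, initially $0$. It has at most one open room at a time. The index set of each of its rooms will be one of two sets fixed when the hotel is created. Nodes arise in three ways.

- *Entries.* At the end of stage $s$, an unmarked ordinary node is created for each nonempty index set $S\subseteq\{0,\ldots,s\}$ of size at most $b$. Its base consists of all quadruples whose coordinates are at most the maximum of $s$ and the numbers which have appeared so far.
- *Rooms.* At stage $s$, a strategy $\alpha$ may open a room $u$ in a hotel $z$ *for* an element $q=(v,v,j,t)\in Q_v$, where $v$ is an ordinary node without the mark $\alpha$. Then $q$ is declared *compulsory* for $v$, and
$$S_u=S_v,\qquad B_u=\mathrm{content}(\rho_z)\cup B_v\cup\bigl(Q_v[s]-\{(v,v,j,t'):t'\ge t\}\bigr).$$
The marks of $u$ are $\alpha$ and those marks of $v$ which have higher priority than $\alpha$.
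- *Exits.* When a room $u$ of $z$ is closed at stage $s$, an ordinary node $w$ is created with the index set and marks of $u$ and with $B_w=B_u\cup Q_u[s]$. The sequence $\rho_z$ is extended so that its content is $B_w$.

All coordinates in $B_u$ are below $u$, and all sites in $B_u$ are at most $\mathrm{site}(u)$. The construction will also obey the following rule.

> (∗) For each $S$, only finitely many strategies ever open a room with index set $S$.

The class $\mathcal L$ consists of

- the languages of each ordinary node $v$ which contain all elements ever declared compulsory for $v$;
- the languages of each room which is never closed;
- for each hotel $z$ with infinitely many rooms, the union $U_z$ of the successive sets $\mathrm{content}(\rho_z)$.

Each member has a largest site, called *its site*, and has infinitely many elements with that site. Only finitely many members have any given site.

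**Learnability.** Suppose a learner knows a list of at most $b$ indices, one of which is correct. On $T[s]$ it outputs an index $p$ from the list for which $W_{p,s}$ and $\mathrm{content}(T[s])$ agree on the longest initial segment of $\{0,\ldots,s\}$. This length tends to infinity for correct indices and is bounded for incorrect ones. So the learner succeeds in the sense of $\mathrm{Fex}_b$.

The site of a member of $\mathcal L$ can be found in the limit, so it suffices to compute such a list for each site. For an ordinary node, take indices of its languages. For a hotel $z$, let $\ell$ be the larger size of its two index sets, and enumerate $\ell$ sets as follows. The $n$-th set receives $\mathrm{content}(\rho_z)$. While a room $u$ is open at stage $s$, it also receives $N_u(W_{i,s})\cap(B_u\cup Q_u[s])$, where $i$ is the $n$-th element of $S_u$, or the last one if there are fewer than $n$.

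When a room is closed, everything enumerated so far enters $\rho_z$, and hence the bases of all later rooms of $z$. So if some room is never closed, the $\ell$ sets are its languages. If there are infinitely many rooms, they all equal $U_z$.

**Completeness.** Let $M$ be a $\mathrm{Fex}_b$-learner for a class $\mathcal H$ and let $T$ be a text for $H\in\mathcal H$. Let $S(s)$ consist of the last $b$ distinct hypotheses of $M$ on $T[0],\ldots,T[s]$, or all of them if there are fewer or if $b=*$. The sets $S(s)$ converge to a set $S$ containing an index of $H$.

The operator $\Theta$ simulates the construction and keeps a current node, which changes by these rules.

- If a room is opened for an element $q$ of $Q_v$, where $v$ is the current node, and $q$ has not yet been output, then $\Theta$ goes to that room.
- If the current node is a room which gets closed, then $\Theta$ goes to its exit.
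- At the end of stage $s$, if $S(s)\subseteq\{0,\ldots,s\}$ and $\Theta$ is not at a node with index set $S(s)$, then it goes to the new entry for $S(s)$.

After stage $s$, $\Theta$ outputs $\#$ and, if it is at a node $u$, the elements of $N_u(\mathrm{content}(T[s]))\cap(B_u\cup Q_u[s])$. At every change of node, the earlier output is contained in the new base. For the first rule, this holds because the $t$ for which $(v,v,j,t)$ has been output form an initial segment of $\mathbb N$.

Eventually only the first two rules apply and the index set is $S$. Order sets of marks lexicographically, with higher priority being more significant. The first rule strictly increases the set of marks and the second preserves it. By (∗), $\Theta$ reaches a last node $u$, and the image is $N_u(H)$.

If $u$ is a room, it is never closed. If $u$ is ordinary, then $\Theta$ arrived when $u$ was created, so it has output every element compulsory for $u$. Thus $N_u(H)\in\mathcal L$. From an index of $N_u(H)$ one finds $u$ in the limit, as the largest second coordinate. One then obtains an index of
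$$H=\bigcup\{W_{j,t}:(z,u,j,t)\in N_u(H)\text{ for some }z\}.$$
Hence $\mathcal H\le_{weak}\mathcal L$.

**The class $\mathcal P$ and the requirements.** For each $n$ the construction keeps a nondecreasing counter $m_n$, initially $0$. It enumerates $\langle n,x\rangle$ into $A_n$ when $x\le m_n$, and into $A'_n$ when $x\le m_n+1$. The class $\mathcal P=\{A_n,A'_n:n\in\mathbb N\}$ is $\mathrm{Fex}_2$-learnable by the list method above.

List all triples $(C,\Gamma_0,\Gamma_1)$ of a classifier and two text operators as in Remark 3. A triple is *valid* if $C$ gives a splitting $\mathcal L_0,\mathcal L_1$ of $\mathcal L$ and each $\Gamma_c$ is the text operator of a weak reduction from $\mathcal P$ to $\mathcal L_c$. It must be ensured that no triple is valid.

A *requirement* is a pair $(e,P)$, where $e$ is the number of a triple and $P\subseteq\{0,\ldots,e\}^2$. Call $P$ *correct* if it consists of exactly those $(i,j)$ with $i,j\le e$ and $W_j\not\subseteq W_i$. Let $k(s)$ be the least $k\le s$ such that $W_{j,k}\not\subseteq W_{i,s}$ for all $(i,j)\in P$, or $s$ if there is none. If $P$ is correct, $k(s)$ converges to a number $k$ with $W_{j,k}\not\subseteq W_i$ for all $(i,j)\in P$.

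**Strategies and runs.** The strategies are the finite strings over the outcomes $0<1<\mathsf a<\mathsf d$. Outcome $c\in\{0,1\}$ indicates that $\Gamma_c$ has reached a new site, while $\mathsf a$ and $\mathsf d$ stand for active and dormant. Strategies of length $n$ work for the $n$-th requirement in a list without repetitions. A strategy $\gamma$ has higher priority than $\alpha$ if it is a proper prefix of $\alpha$ or lies to the left of $\alpha$.

Let $\alpha$ work for $(e,P)$, with triple $(C,\Gamma_0,\Gamma_1)$. A node $v$ is *available* to $\alpha$ if

- $v$ is ordinary and $S_v\not\subseteq\{0,\ldots,e\}$, and
- each mark $\gamma$ of $v$ either has lower priority than $\alpha$ or satisfies $\gamma o\sqsubseteq\alpha$ for an outcome $o\ne\mathsf d$.

Rooms will be opened only from available nodes. This gives (∗), since only finitely many strategies work for each $e$.

The strategies have pairwise disjoint infinite recursive supplies of numbers. Each strategy maintains up to two *runs*, numbered $0$ and $1$. Run $c$ consists of a number $n$ from the supply and a finite sequence $\sigma$, its *stem*. Its two *branches* are
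$$\sigma\,\langle n,m_n\rangle\,\#^\infty\qquad\text{and}\qquad\sigma\,\langle n,m_n\rangle\,\langle n,m_n+1\rangle\,\#^\infty .$$
They are texts for the current sets $A_n$ and $A'_n$. The *view* of a branch at stage $s$ is the content of $\Gamma_c(\tau)$, where $\tau$ is the branch with $\#^\infty$ replaced by $\#^s$. To *commit* to the branch means to make $\tau$ the stem and to increase $m_n$ by one. Both new views then contain the old view of that branch. The *position* $v_c$ of run $c$ is the largest site in $\Gamma_c(\sigma)$.

A strategy has at most one open room. This room is opened for one of its runs, and one branch of that run is designated the *holder*.

**Construction.** At stage $s$, visit $s$ strategies, starting with the empty string and following the outcomes. Then *initialize* all strategies to the right of the resulting path: close their open rooms and drop their runs, bounds and hotels. A dropped hotel gets no further rooms. Finally create the entries.

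A visited strategy $\alpha$ performs the first step which applies.

1. *A run is missing.* Let $c$ be the least such run. If $\alpha$ has no bound, it takes a fresh number as its bound and has outcome $\mathsf d$. Otherwise it looks for an unused $n\le s$ in its supply such that $\Gamma_c(\langle n,0\rangle\#^s)$ contains a site above the bound. If there is none, the outcome is $\mathsf d$. If there is one, $\alpha$ starts run $c$ with $n$ and the empty stem, commits to the first branch, drops the bound and has outcome $c$.

2. *One of the four views has fewer than $h$ elements outside the sets $Q_v$ of the ordinary nodes $v$ marked $\alpha$*, where $h$ is the number of earlier visits to $\alpha$ with an outcome other than $\mathsf d$. The outcome is $\mathsf d$.

3. *For some $c$, a view of run $c$ contains a site above $v_c$ and, if $\alpha$ has an open room $u$, is not contained in $B_u\cup Q_u$.* Take the least such $c$ and commit run $c$ to such a branch. If $c=0$, drop run $1$. If $c=1$ and a room is open for run $0$, commit run $0$ to the holder. Close the open room, if any. The outcome is $c$.

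4. *Otherwise* the outcome is $\mathsf a$, and $\alpha$ performs the first applicable action below, if any.

   (4a) *$\alpha$ has an open room $u$ in a hotel $z$, opened for run $c$ and the element $q$.* If both views of run $c$ contain $q$, close $u$. Otherwise look for $\rho\sqsupseteq\rho_z$ of length at most $s$ with $\mathrm{content}(\rho)\subseteq B_u\cup Q_u[s]$ and $C(\rho)=c$. If there is one, set $\rho_z=\rho$, commit run $c$ to the holder, close $u$ and set $c_z=1-c$. This is called a *success*.

   (4b) *Some $v_c$ is an ordinary node and a view of run $c$ contains an element of $Q_{v_c}[k(s)+v_1]$ which is not in $\Gamma_c(\sigma)$, where $\sigma$ is the stem of that run.* Commit run $c$ to that branch.

   (4c) *Both positions are available, and for each $c$ there is $(v_c,v_c,j,t)\in Q_{v_c}$ which lies in exactly one view of run $c$, while all $(v_c,v_c,j,t')$ with $t'<t$ lie in both.* Let $q_c=(v_c,v_c,j_c,t_c)$ be such an element with $(t_c,j_c)$ lexicographically least. Take the hotel $z=z(j_0,j_1)$ and put $c=c_z$. Let $B$ be the base which a room in $z$ for $q_c$ would now receive. Open this room for run $c$, the holder being the branch whose view contains $q_c$, provided that

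   - (i) $B$ contains no view of run $1-c$ and no view of a strategy $\gamma\neq\alpha$ which would be a mark of the room;
   - (ii) whenever $\gamma o\sqsubseteq\alpha$ with $o\in\{0,1\}$, run $o$ of $\gamma$ has a position above $z$.

Whenever $\alpha$ has outcome $0$ or $1$, it drops its hotels. If the outcome is $1$ and both positions are ordinary nodes, it creates new hotels $z(j_0,j_1)$ for all $(j_0,j_1)\in S_{v_0}\times S_{v_1}$. These are the hotels used in (4c).

**Verification.** Three invariants are established first.

*(I1) A node marked $\gamma$ is created only in a stage in which $\gamma$ is initialized, or during or after a visit to $\gamma$ in the current stage with an outcome other than $\mathsf d$.*

A mark $\gamma$ of a room of $\alpha$ satisfies $\gamma=\alpha$ or $\gamma o\sqsubseteq\alpha$ with $o\ne\mathsf d$. This proves the claim when $\alpha$ opens or closes the room during a visit. If the room is closed by initialization, the current path passes to the left of $\gamma$, or through $\gamma$ with an outcome which is at most $o$.

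*(I2) If $u$ is marked $\alpha$, no view of $\alpha$ is contained in $B_u\cup Q_u$. The only possible exception occurs while $u$ is the open room of $\alpha$, and concerns the non-holder branch of the run for which $u$ was opened.*

The growth of views and commitments preserve this property. By (I1), no node marked $\alpha$ is created between the choice of a bound and the start of a run. So the views of a new run contain a site above all such nodes.

When a room $u$ is opened, freshness makes $Q_u$ disjoint from all current views. Hence (i) covers all the views concerned except that of the holder. For the holder it suffices to show $q_c\notin B$. Since (4b) does not apply, $t_c>v_1$, and so $q_c\notin B_{v_0}\cup B_{v_1}$. Any other element $(v_c,v_c,j_c,t')$ of $\mathrm{content}(\rho_z)$ stems from an earlier room in $z$ for run $c$. It then lay in both views of that run, and it still does. So it is not $q_c$.

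When $u$ is closed, the exception disappears: both views contain $q$, or the run commits to a branch whose view is not contained in $B_u\cup Q_u$, or the run is dropped. The exit $w$ has $B_w\subseteq B_u\cup Q_u$ and a fresh name, so the property holds for $w$ as well.

*(I3) The position of run $c$ changes only when the strategy has outcome $c$. It always increases, also across restarts, and $v_0<v_1$ when both runs exist.*

The other commitments are those in (4a), in (4b) and that of run $0$ in Step 3 with $c=1$. If one of them raised the position of its run, then by (I2) Step 3 would have been applied to that run. The remaining assertions hold because bounds are fresh and run $1$ is dropped when $v_0$ changes.

Now suppose that triple number $e$ is valid. Let $P$ be correct, and let $\alpha$ be the strategy for $(e,P)$ on the true path, that is, the leftmost path all of whose prefixes are visited infinitely often. Strategies on this path are initialized only finitely often. Each possible true outcome of $\alpha$ leads to a contradiction.

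*Outcome $c\in\{0,1\}$.* Eventually run $c$ is never dropped, and its position tends to infinity. The union of its stems is a text for $A_n=A'_n=\{n\}\times\mathbb N$. The image of this text under $\Gamma_c$ has no largest site, so it is not in $\mathcal L$.

*Outcome $\mathsf d$.* Eventually $\alpha$ always has outcome $\mathsf d$, and its stems and $h$ are fixed. Suppose a run is missing. The infinitely many unused $n$ in the supply give members $\{\langle n,0\rangle\}$ of $\mathcal P$ whose texts have pairwise different images. Only finitely many members of $\mathcal L$ have a site which is at most the bound, so the search in Step 1 would succeed.

Thus both runs exist, and the four branches have images in $\mathcal L$. By (I2), the site of such an image is not an ordinary node marked $\alpha$. Since each image has infinitely many elements with its site, Step 2 eventually ceases to apply, a contradiction.

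*Outcome $\mathsf a$.* Eventually the positions and the finitely many hotels of $\alpha$ are fixed. There are only finitely many successes. Otherwise one hotel $z$ would have infinitely many, alternating between $0$ and $1$, and $C$ would diverge on the text $\lim\rho_z$ for $U_z\in\mathcal L$. Action (4b) also occurs only finitely often, since $k(s)+v_1$ converges.

So the stems are eventually fixed. The two branches of run $c$ are then texts for different members of $\mathcal P$. Their images are different members of $\mathcal L_c$ with sites at least $v_c$. The proof is completed in four steps.

First, *every room of $\alpha$ is closed.* Suppose that $u$, opened in $z$ for run $c$ and the element $q$, stays open. Let $Y$ be the image of the non-holder branch. Then $q\notin Y$, since otherwise (4a) would close $u$. As $q$ is compulsory, the site of $Y$ is above $v_c$. If this site is not $z$, the view eventually leaves $B_u\cup Q_u$ and Step 3 applies. If it is $z$, then $Y$ is a language of $u$ and contains $\mathrm{content}(\rho_z)$. Then $C$ converges to $c$ on $\rho_z$ followed by a text for $Y$, and a success occurs. In both cases $u$ is closed.

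Consequently Step 4 is reached infinitely often with no open room. Step 3 does not apply at those visits, so both images of run $c$ have site exactly $v_c$.

Second, *$v_c$ is an ordinary node.* Suppose that it is a hotel $z$ of a strategy $\beta$. Two different members of $\mathcal L$ have site $z$, so some room of $z$ is never closed. Thus $\beta\ne\alpha$. The remaining possibilities are excluded as follows.

- If $\beta$ is to the right of $\alpha$, or $\beta0\sqsubseteq\alpha$, or $\beta1\sqsubseteq\alpha$, then every room of $\beta$ is closed.
- If $\beta$ is to the left of $\alpha$, or $\beta\mathsf a\sqsubseteq\alpha$, or $\beta\mathsf d\sqsubseteq\alpha$, then $\alpha$ was initialized in the stage in which $z$ was created. So the final runs of $\alpha$ started above $z$.
- Suppose $\alpha o\sqsubseteq\beta$ with $o>c$. By freshness, $z$ existed before run $c$ reached it. At that stage $\alpha$ had outcome $c$. So $\beta$ was initialized, and $z$ had no open room afterwards.
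- Suppose $\alpha o\sqsubseteq\beta$ with $o\le c$. When the room was opened, run $o$ of $\alpha$ had a position above $z$ by (ii). Then (I3) gives $v_c>z$.

Third, *$v=v_c$ is available.* It is not marked $\alpha$, by (I2). If $\gamma$ is to the left of $\alpha$ or $\gamma\mathsf d\sqsubseteq\alpha$, then by (I1) every stage creating a node marked $\gamma$ initializes $\alpha$. The final runs start above all such nodes, so $v$ is not marked $\gamma$.

Suppose that $S_v\subseteq\{0,\ldots,e\}$. The two images are $N_v(W_i)$ and $N_v(W_j)$ with $i,j\in S_v$ and, say, $W_j\not\subseteq W_i$. For $k=\lim k(s)$, the element $(v,v,j,k)$ lies in the second image but not in the first. So (4b) would apply again, which is impossible.

Fourth, *a room is opened and never closed.* For each $j\in S_{v_c}$, the $t$ for which $(v_c,v_c,j,t)$ lies in a given image form an initial segment of $\mathbb N$. So (4c) eventually applies whenever Step 4 is reached with no open room, and $(t_c,j_c)$ stabilizes at the least pair on which the two images of run $c$ differ. After this point, and after the last success, a newly opened room could never be closed.

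Suppose then that no further room is opened. Eventually $z$, $c=c_z$ and $\rho_z$ are fixed, and the proposed base satisfies $B\subseteq D\cup Q_{v_c}$ for the fixed finite set $D=\mathrm{content}(\rho_z)\cup B_{v_c}$. The views of run $1-c$ eventually have more than $|D|$ elements in $Q_{v_{1-c}}$, and so are not contained in $B$.

Let $\gamma\ne\alpha$ be a proposed mark. Then $v_c$ is marked $\gamma$, and the true outcome of $\gamma$ is not $\mathsf d$. Only finitely often does $\gamma$ take its true outcome by starting a run. So at almost all visits to $\alpha$, $\gamma$ has just passed the test of Step 2, with $h$ tending to infinity. Its views then have more than $|D|$ elements outside $Q_{v_c}$. Thus (i) eventually holds. Condition (ii) also eventually holds, since the positions mentioned there tend to infinity. Hence a further room is opened after all.

The fourth step contradicts the first, so no triple is valid. Finally, $\mathcal P\le_{weak}\mathcal L$ because $b\ge2$. A splitting which made $\mathcal L$ weakly mitotic would therefore give a valid triple. □

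This completes the proof of Theorem 2. The class $\{\{n\}\times L:n\in\mathbb N,\ L\in\mathcal L\}$ is weakly complete for $\mathrm{Fex}_b$ as well, and the parity of $n$ shows that it is mitotic. So weak mitoticity is not invariant under weak equivalence.

## 5 Autoreducibility

A class is weakly (strongly) *autoreducible* if it has a weak (strong) reduction to itself under which no text for a member $L$ has image $L$. Jain and Stephan [8, Example 20] showed that autoreducible classes need not be mitotic, and asked about the converse. The next theorem refutes even its weakest form.

As in their examples, a maximal set $A$ is used to restrict the possible reductions. The following fact is needed [8, Remark 8]. Let $f$ be partial recursive, and suppose that for every $x$ there is $a>x$ such that $a\notin A$, $f(a)$ is defined, $f(a)>x$ and $f(a)\notin A$. Then $f(a)=a$ for almost all $a\notin A$.

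An *indexed family* is a class with an enumeration in which membership is uniformly decidable.

**Theorem 11.** *There is an indexed family, explanatorily learnable with two mind changes, which is strongly mitotic but not weakly autoreducible.*

**Proof.** Let $a_0<a_1<\cdots$ be the complement of a maximal set $A$. Let $w_0,w_1,\ldots$ be a recursive list of nonempty binary words in which each occurs infinitely often.

A *tag* is a pair $p=(a,w)$ of a number and a nonempty binary word. The *live* tags are the pairs $(a_n,w_n)$. A tag $(a,w)$ *looks live at $s$* if $a\notin A_s$ and $w=w_n$, where $A_s$ is the part of $A$ enumerated by stage $s$ and $n=|\{a'<a:a'\notin A_s\}|$. Live tags look live at almost all stages, and other tags at only finitely many.

Below, $u$ ranges over binary words, including the empty word $\varepsilon$. For a tag $p=(a,w)$, let $\xi$ range over the infinite sequences of the form $uw^\omega$. These are ultimately periodic and have canonical finite codes. Code words, pairs and triples disjointly, and let $\mathcal L$ consist of
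$$L_u=\{u\},\qquad L_{p,\xi}=\{(p,\xi)\}\cup\{u:uw^\omega=\xi\},\qquad L_{p,\xi,s}=L_{p,\xi}\cup\{(p,\xi,s)\},$$
where the last set is included only if $p$ looks live at $s$. This is an indexed family. A learner follows the triple if it has seen one, otherwise the pair, and otherwise the first word seen. It changes its mind at most twice.

**Mitoticity.** Let $\mathcal L_1$ consist of the members whose subscript $u$ or $\xi$ begins with $1$, and let $\mathcal L_0$ be the rest. The learner yields a classifier for this splitting. For $i\in\{0,1\}$, let $\Theta_i$ output $iu$ on reading $u$, enumerate $L_{p,i\xi}$ on reading $(p,\xi)$, and output $(p,i\xi,s)$ on reading $(p,\xi,s)$. It maps the three kinds of languages to $L_{iu}$, $L_{p,i\xi}$ and $L_{p,i\xi,s}$. From an index of the image one finds its subscript in the limit and deletes the letter $i$. So $\mathcal L\equiv_{strong}\mathcal L_i$.

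**Failure of autoreducibility.** Suppose that $\Theta$ is the text operator of a weak autoreduction.

If $p$ is live, the image of any text for $L_{p,\xi}$ is some $L_u$ or some $L_{q,\eta}$ with $q$ live. Otherwise the image would contain a triple, or a pair whose tag is not live. Only finitely many members contain that element. But a prefix producing it extends to texts for infinitely many members $L_{p,\xi,s}$, which need different images.

Consider the constant text for $L_\varepsilon$. Each of its prefixes extends to a text for $L_{(a,w),w^\omega}$, for every tag $(a,w)$. If its image contained a pair $(q,\eta)$, then texts for infinitely many of these languages with live tags would all have image $L_{q,\eta}$. So its image is $L_w$ for some word $w$, and $w\ne\varepsilon$ since $\Theta$ is an autoreduction. Fix this $w$ and a prefix $\sigma$ of the text with $w\in\Theta(\sigma)$.

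Uniformly in $a$, take a recursive text $T_a\sqsupseteq\sigma$ for $L_{(a,w),w^\omega}$. Let $f(a)$ be the number in the tag of the first pair appearing in $\Theta(T_a)$, if a pair appears. Then $f$ is partial recursive.

There are infinitely many $a$ for which $(a,w)$ is live. For each of them the image of $T_a$ contains $w$, and for at most one it is $L_w$. For all the others it is $L_{q,\eta}$, where $q=(f(a),w')$ is live and $\eta=w(w')^\omega$. Here $f(a)\notin A$, and $f(a)$ determines $w'$ and hence the image. So $f$ is one-one on these $a$.

By the fact quoted above, $f(a)=a$ for almost all of them. For such an $a$ one has $q=(a,w)$ and $\eta=ww^\omega=w^\omega$. Thus the image of $T_a$ is $\mathrm{content}(T_a)$, a contradiction. □
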